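# Poisson Structural Equation Model Learning without Causal Sufficiency: The Observed Counts Determine the Hidden Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study log-linear Poisson structural equation models in which an unknown number of nodes, placed anywhere in the graph, are hidden. When the edge weights are positive, we prove that the law of the observed counts determines the whole model: the number of hidden nodes, every edge and every parameter. The only ambiguities are hidden nodes with no observed descendant and hidden nodes split into interchangeable copies. No faithfulness, sparsity, pure-children or genericity condition is needed, and a single observed count determines the network of all its ancestors. For weights of arbitrary signs, identifiability holds after removing a countable union of hyperplanes from each parameter space. We also show that graphs of bounded indegree and depth with separated weights can be recovered, hidden nodes included, from $n=O(\log p)$ samples in $O(np^2)$ time, where $p$ is the number of observed nodes.

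## 1 Introduction

Directed acyclic graphical (DAG) models describe causal relations among random variables. Conditional independences determine a DAG only up to Markov equivalence, so much work has sought distributional assumptions that determine the graph itself.

For count data, Park and Raskutti [1] showed that Poisson DAG models are identifiable through overdispersion. Park and Park [2] weakened their condition, and learned the log-linear Poisson structural equation model (SEM) in high dimensions by a moments ratio. Later work treats branching and thinning mechanisms [3, 4] and continuous optimization for generalized linear DAGs [5].

These results assume causal sufficiency, meaning that no relevant variable is hidden. The assumption is essential to the moments ratio, since a hidden parent causes overdispersion that conditioning on observed variables cannot remove (see the survey [6]). Methods for counts that tolerate confounding typically use instruments [7] or interventions [8]. In other model classes, methods that recover the hidden variables themselves restrict where these may sit in the graph [9, 10, 11].

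The main objective of this paper is to show that Poisson SEMs need neither causal sufficiency nor a structural substitute for it. Hidden nodes may be confounders or mediators, may form networks of any depth, and need not have any observed child. Our strongest result concerns positive weights. Positive dependence is a principal reason for using Poisson SEMs, since Poisson Markov random fields admit only non-positive interactions [2, 12].

The moments ratio tests whether the rate of a node is constant. We use the entire distribution of that rate, which carries information about the parents whether or not they are observed. The difficulty is that several parents can be superposed in one rate. We separate them with an estimate for sums of exponentials and the finiteness theorem for unit equations.

### 1.1 Our Contributions

- We classify observational equivalence completely for Poisson SEMs with positive weights and arbitrary hidden nodes (Theorem 2.2). Edges into observed sinks may have either sign.
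- We prove identifiability for arbitrary signs when the weights entering each node are linearly independent over $\mathbb Q$ (Theorem 2.3).
- We recover the observed and hidden graph from $O(\log p)$ samples in polynomial time, for bounded indegree and depth and separated weights (Theorem 3.3).
- For fixed $p$, we estimate the model consistently with no bound on the number of hidden nodes. The rate is $n^{-1/2}$ for almost all positive weights (Theorem 3.4).

Section 2 states the identifiability results and compares them with earlier work. Section 3 gives the algorithm and its guarantees, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 Poisson SEMs with Hidden Nodes

### 2.1 Problem Set-up and Notations

Let $G=(V,E)$ be a finite DAG. We write $\mathrm{Pa}(j)$ for the parents of $j$, and $\mathrm{An}(A)$ for the set $A$ together with all its ancestors. A *sink* is a node without children. A Poisson SEM generates $X=(X_j)_{j\in V}$ along a topological ordering by

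$$
X_j\mid\text{earlier variables}\sim\mathrm{Poisson}(e^{L_j}),\qquad L_j=b_j+\sum_{k}\theta_{jk}X_k, \tag{1}
$$

where $\theta_{jk}\ne0$ exactly when $k\to j$. Every configuration in $\{0,1,2,\dots\}^V$ has positive probability. All variables in this paper are discrete, and *support* means the set of atoms.

Only the nodes in $O=\{1,\dots,p\}\subset V$ are observed. The others are *hidden*, and their number is unknown. Two models are *isomorphic* if some bijection of their nodes fixes every node of $O$ and preserves all intercepts and weights.

Two operations leave the law of $X_O$ unchanged.

1. **Deletion.** Remove the hidden nodes that have no observed descendant.
2. **Merging.** Distinct hidden nodes $j,l$ are *twins* if $\theta_{jk}=\theta_{lk}$ and $\theta_{kj}=\theta_{kl}$ for all $k$. Their children depend on them only through $X_j+X_l$, which is conditionally Poisson. Replace them by one node with intercept $\log(e^{b_j}+e^{b_l})$.

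A model is *reduced* if neither operation changes it. A *reduction* of a model is obtained by applying the operations until it is reduced.

### 2.2 The Hidden Graph and its Identifiability

We start from the classical identifiability of Poisson mixtures [13].

**Proposition 2.1.** *Suppose that $Y$ is Poisson with rate $e^L$ given $(L,Z)$. Then the law of $(Y,Z)$ determines the law of $(L,Z)$.*

Indeed, $\mathbb E[(1-s)^Y;Z=z]=\mathbb E[\exp(-se^L);Z=z]$ for $0<s<1$, and a Laplace transform determines its measure.

To see how this reveals hidden nodes, consider

$$
G_1:\ X_1\to X_2,\qquad G_2:\ X_1\to H\to X_2,\qquad G_3:\ X_1\leftarrow H\to X_2 .
$$

The variable $L_1$ is constant in $G_1$ and $G_2$, but not in $G_3$. Given $X_1$, the variable $L_2$ is constant in $G_1$, but not in $G_2$. In $G_2$, the support of $L_2$ is an arithmetic progression indexed by $H$. Hence we obtain the law of $(X_1,H)$ and can continue as if $H$ were observed.

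This argument stops when parents are superposed. If a node has parents $H_1,H_2$ with weights $1$ and $2$, we obtain only the law of $H_1+2H_2$. This need not be a Poisson mixture, and $H_1,H_2$ may depend on each other through a deep hidden network. Our main theorem shows that, for positive weights, nothing has been lost.

We call a model *excitatory* if every edge of negative weight ends in an observed sink. This class contains all models with positive weights. It also contains all factor models with hidden sources, observed sinks and loadings of any sign.

**Theorem 2.2.** *Two excitatory Poisson SEMs, with any numbers of hidden nodes, have the same law of $X_O$ if and only if their reductions are isomorphic.*

The proof is in Appendix A. There are no exceptional parameter values, and the theorem applies even when $p=1$. The two operations also preserve the law of $X_O$ under any intervention on observed nodes. Hence all such interventional distributions are identified, including the effect of $X_1$ on $X_2$ when the two share hidden causes and no instrument exists.

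The proof shows more: non-isomorphic reduced models with positive weights have linearly independent observed laws. Finite mixtures of such models are therefore identifiable too.

For general signs, call a model *non-resonant* if, for every $j$, the weights $(\theta_{jk})_{k\in\mathrm{Pa}(j)}$ are linearly independent over $\mathbb Q$. For each graph, this excludes only a countable union of hyperplanes.

**Theorem 2.3.** *If two non-resonant Poisson SEMs have the same law of $X_O$, then their restrictions to $\mathrm{An}(O)$ are isomorphic.*

The proof, in Appendix B, is elementary. Each of the two theorems compares models within its own class.

### 2.3 Comparison to Other Latent Variable Models

Linear models do not have this property, even with non-Gaussian noise. Each is equivalent to a model whose hidden nodes are all sources, so hidden mediators cannot be detected [14]. Under general confounding, the identifiability of a coefficient depends on a graphical criterion, which fails for a confounded pair [15].

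Linear hierarchical models are identified under conditions on pure children [9]. Discrete latent graphs are identified in measurement models, where observed nodes have no children and the hidden nodes have sufficiently different sets of observed children [10, 11]. Theorems 2.2 and 2.3 impose no graphical condition. In exchange, they require the hidden nodes to obey the same mechanism (1) as the observed ones.

Several ideas in the proofs have precedents. Kivva et al. [10] read latent structure from a mixing distribution, and Behr and Munk [16] recover discrete sources from one linear combination. Theorem 2.3 iterates these two ideas. Theorem 2.2 is a stochastic analogue of Fefferman's reconstruction of a neural network from its input–output map [17], although here there is no input to vary. Twins correspond to the clones of Vlačić and Bölcskei [18], from whom we also take the device of strengthening identifiability to linear independence.

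## 3 Algorithm

We now describe the Pairwise Ancestor Matching (PAM) algorithm. Suppose that the weights entering each node are distinct, and number its parents by increasing weight. An *address* $(j;i_1,\dots,i_l)$, with $j\in O$ and $l\ge0$, names the node reached from $j$ by moving to its $i_1$-th parent, then to the $i_2$-th parent of that node, and so on. Every node of $\mathrm{An}(O)$ has an address. Hence the graph is known once we know which addresses exist and which of them name the same node.

These questions involve two observed nodes at a time. The *pair model* of $j,k\in O$ is the restriction of the model to $\mathrm{An}(\{j,k\})$, with all nodes other than $j,k$ regarded as hidden.

> **Algorithm 1: Pairwise Ancestor Matching (PAM)**
>
> **Input:** $n$ i.i.d. samples of $X_O$, an integer $m$, and a finite list $\mathcal N$ of pair models.
>
> 1. For each $j<k$, compute the empirical probabilities $\widehat P_{jk}(x,y)$ for $0\le x,y\le m$.
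> 2. For each $j<k$, select the model in $\mathcal N$ whose observed law $Q$ minimizes $\max_{x,y\le m}|\widehat P_{jk}(x,y)-Q(x,y)|$.
> 3. Collect the addresses in the selected models. Identify two addresses when they name the same node in a selected model.
> 4. Draw an edge from the class of $(j;i_1,\dots,i_l)$ to the class of $(j;i_1,\dots,i_{l-1})$. Copy each intercept and weight from any selected model containing it.
>
> **Output:** the resulting weighted graph. A class is hidden if it contains no address with $l=0$.

### 3.1 Computational Complexity

Below, $m$ and $\mathcal N$ do not depend on $p$ or $n$, and the cell probabilities of $\mathcal N$ are tabulated in advance. Step 1 then costs $O(np^2)$ operations. There are $O(p)$ addresses and $O(p^2)$ identifications, so the remaining steps cost $O(p^2)$.

### 3.2 Theoretical Guarantees

#### 3.2.1 Assumptions

**Assumption 3.1.** Every hidden node has an observed descendant, every indegree is at most $d$, and every directed path has at most $h$ edges.

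**Assumption 3.2.** All intercepts and weights lie in $[-B,B]$, and for some $\beta>0$ one of the following holds.

(i) All weights are at least $\beta$, and any two weights entering the same node differ by at least $\beta$.

(ii) For every node $j$ and every nonzero $z\in\mathbb Z^{\mathrm{Pa}(j)}$, we have $|\sum_kz_k\theta_{jk}|\ge\beta\|z\|_\infty^{-d}$.

Outdegrees are unrestricted, so a hidden hub may confound all observed nodes. The number of hidden nodes may exceed $p$. Case (ii) allows either sign, and at each node it excludes a set of weights of measure $O(\beta)$.

No incoherence or moment condition is imposed. This matters for positive weights, since the last node of a positive chain with three nodes already has infinite mean.

#### 3.2.2 Main Result

**Theorem 3.3.** *Fix $d,h,\beta,B$, a case of Assumption 3.2, and $\epsilon>0$. There exist $m$, $\mathcal N$ and $C$, depending only on these choices, with the following property. For every $p\ge2$, every $\delta\in(0,1)$ and every model satisfying Assumptions 3.1 and 3.2, if*

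$$
n\ge C\log(p/\delta),
$$

*then with probability at least $1-\delta$, PAM returns the true graph up to the names of the hidden nodes, with every parameter accurate to within $\epsilon$.*

The order $\log p$ is necessary even without hidden nodes, by Fano's inequality applied to graphs with one edge. The constant $C$ and the list $\mathcal N$ come from a compactness argument and may be very large. We do not claim that PAM is practical.

#### 3.2.3 Hidden Graphs of Unknown Size

For fixed $p$, neither assumption is needed.

**Theorem 3.4.** *There is an estimator with the following properties under every reduced excitatory model. Almost surely, it returns the true graph for all large $n$ and its parameters converge to the true ones, up to the names of the hidden nodes. If the true weights are positive and non-resonant, the parameter error is $O_P(n^{-1/2})$.*

Both theorems are proved in Appendix C.

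## 4 Future Works

We have not settled the case of resonant weights with negative edges into hidden nodes or into observed nodes that have children. Rates can then accumulate, and the separation argument of Appendix A fails. We conjecture that Theorem 2.2 holds for all signs.

It would also be valuable to find the dependence of $C$ on $d$, $h$ and $\beta$, and to design a practical estimator. The same identifiability questions can be asked for negative binomial and other count distributions.

## Appendix A. Proof for Theorem 2.2

We remove the sinks one layer at a time. After one removal, we know only linear combinations of the remaining nodes, up to permutations and outside some hyperplanes. We therefore prove a stronger statement that survives these losses.

### A.1 A Linear Independence Theorem

A *network* is a Poisson SEM with positive weights, possibly with no nodes, together with an *offset* $v_0\in\mathbb Z^m$ and a *label* $v_j\in\mathbb Z^m$ for each node. Its *read-out* is

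$$
S=v_0+\sum_jv_jX_j .
$$

Two networks are isomorphic if they have the same offset and some bijection of their nodes preserves intercepts, weights and labels. A network is *reduced* if:

- **(R1)** every sink has a nonzero label;
- **(R2)** no two distinct nodes have the same label, the same incoming weights and the same outgoing weights.

A finitely generated subgroup of a real vector space is isomorphic to some $\mathbb Z^m$. Hence any finite family of networks with offsets and labels in a common $\mathbb R^k$ can be put in this form.

**Theorem A.1.** *Let $(N_\alpha)$ be a finite nonempty family of pairwise non-isomorphic reduced networks, with read-out laws $\mu_\alpha$ on $\mathbb Z^m$. Let the $c_\alpha$ be nonzero reals. Let $\pi$ be a finite, possibly empty, product of rational affine functions, none of which vanishes identically on the support of any $\mu_\alpha$. Then*

$$
\pi(s)\sum_\alpha c_\alpha\mu_\alpha(s)\ne0\quad\text{for some }s\in\mathbb Z^m .
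$$

*Proof of Theorem 2.2.* The "if" direction follows from Section 2.1. Conversely, take two reduced excitatory models with the same observed law.

For $j\in O$, the law of $L_j$ is determined by Proposition 2.1. It is unbounded below exactly when a negative edge enters $j$. Hence the set $O_-$ of such nodes is the same in both models, and consists of sinks in both. Applying Proposition 2.1 to these sinks in turn, we find that

$$
S=\big(X_{O\setminus O_-},\ (L_j)_{j\in O_-}\big)
$$

has the same law in both models.

In each model, $S$ is the read-out of a network on $V\setminus O_-$. A sink of this network is observed or has a child in $O_-$, which gives (R1). Two nodes violating (R2) would be hidden twins, so (R2) holds. By Theorem A.1 with $\pi=1$ and coefficients $1,-1$, the two networks are isomorphic.

The offset and labels record the nodes of $O\setminus O_-$, the intercepts of $O_-$ and the weights entering $O_-$. So the isomorphism extends to the two models. ∎

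### A.2 Three Tools

For a network with set of sinks $J$, define

$$
R=v_0+\sum_{j\notin J}v_jX_j,\qquad \Lambda_v=\sum_{j\in J:\ v_j=v}e^{L_j},\qquad T=\max_{j\notin J}X_j ,
$$

with $T=0$ if every node is a sink. Put $\Lambda=(\Lambda_v)_v$ and $|\Lambda|=\sum_v\Lambda_v$. Let $\beta>0$ be a lower bound on the weights. The next two lemmas are proved in Appendix D.

**Lemma A.2.** *(a) For large $t$, the vector $\Lambda$ takes at most $(\log t)^C$ values with $|\Lambda|\le t$.*

*(b) For every $\epsilon>0$ there is $c>0$ such that $\mathbb E\exp(ce^{\beta T}-\epsilon|\Lambda|)<\infty$. Both $c$ and the bound can be chosen locally uniformly in the parameters.*

The second lemma isolates one term of a sum of exponentials. It is a quantitative form of Borel's elimination argument [19], in the spirit of Nazarov's proof of Turán's lemma [20]. The other exponents may be arbitrarily close to one another.

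**Lemma A.3.** *Fix an integer $e_0\ge1$, a number $\delta>0$, and a disc $U=\{u\in\mathbb C:|u-1|\le\epsilon\}$ with $0<\epsilon<1/2$. There is a constant $C$ such that the following holds for all $K,Q\ge2$. Let $F=\sum_{l=0}^Ng_le^{P_l}$ with $N\le K$, where*

- *the $g_l$ are Laurent polynomials with exponents in $[-K,K]$;*
- *the $P_l$ are distinct Laurent polynomials without constant term, with exponents in $[-e_0,e_0]$ and coefficients of modulus at most $Q$;*
- *for each $l\ge1$, some coefficient of $P_0-P_l$ has modulus at least $\delta$.*

*Then $\min_U|g_0e^{P_0}|\le(KQ)^{CK^3}\max_U|F|$.*

The third tool is a published theorem.

**Unit equation theorem** [21]. *Let $\Gamma$ be a finitely generated subgroup of $\mathbb C^*$. For each $k$, the equation $x_1+\dots+x_k=1$ has only finitely many solutions in $\Gamma^k$ in which no nonempty subsum vanishes.*

### A.3 Proof for Theorem A.1

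We use induction on the largest number of nodes in the family. If all networks are empty, the $\mu_\alpha$ are point masses at distinct points where $\pi\ne0$, and the claim holds.

Otherwise, put $\mu=\sum c_\alpha\mu_\alpha$ and suppose that $\pi\mu=0$. Let $\mathcal V\subset\mathbb Z^m\setminus\{0\}$ be the set of all sink labels in the family. For $\lambda\in[0,\infty)^{\mathcal V}$ and $r\in\mathbb Z^m$, define

$$
\nu_\lambda(r)=\sum_\alpha c_\alpha\mathbb P_\alpha(\Lambda=\lambda,R=r),\qquad \psi_\lambda(\xi)=\sum_{v\in\mathcal V}\lambda_v(e^{iv\cdot\xi}-1).
$$

Write $\hat\nu(\xi)=\sum_r\nu(r)e^{ir\cdot\xi}$. Given the other nodes, the sinks are independent Poisson variables. Hence, for real $\xi$,

$$
\hat\mu(\xi)=\sum_\alpha c_\alpha\mathbb E_\alpha\exp\big(iR\cdot\xi+\psi_\Lambda(\xi)\big)=\sum_\lambda\hat\nu_\lambda(\xi)e^{\psi_\lambda(\xi)} . \tag{2}
$$

The hypothesis says that $\pi(-i\partial)\hat\mu=0$ in the sense of distributions.

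Let $\mathcal F$ be the class of entire functions $f$ on $\mathbb C^m$ with $|f(\xi)|\le C\exp(C|\xi|^2)$ for some $C$. We have $|R|\le C(1+T)$, and Lemma A.2(b) gives $\mathbb E_\alpha[e^{T^2};\Lambda=\lambda]<\infty$. Therefore $\hat\nu_\lambda\in\mathcal F$.

**Step (1): separating the rates.** We claim that, for every $\lambda$,

$$
\pi(-i\partial)\big(\hat\nu_\lambda e^{\psi_\lambda}\big)=0 . \tag{3}
$$

Fix a value $\lambda^0$ of $\Lambda$, and a real $\xi_0$ with $v\cdot\xi_0\notin2\pi\mathbb Z$ for all $v\in\mathcal V$. On a small complex ball $\Omega$ about $\xi_0$, we have $\operatorname{Re}\psi_\lambda\le-2\epsilon|\lambda|$ for some $\epsilon>0$ and all $\lambda$. Also $|e^{iR\cdot\xi}|\le Ce^{CT}$ there. By Lemma A.2(b), the middle expression in (2) defines a holomorphic function $\Phi$ on $\Omega$. The function $\pi(-i\partial)\Phi$ vanishes at the real points of $\Omega$, and hence on all of $\Omega$.

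Define $\Phi_t$ and $\nu_{\lambda,t}$ by restricting all expectations and probabilities to the event $\{|\Lambda|\le t,\ e^{\beta T}\le t\}$. Outside this event,

$$
e^{CT-2\epsilon|\Lambda|}\le C'\big(e^{-\epsilon t}+e^{-ct/2}\big)\exp\big(ce^{\beta T}-\epsilon|\Lambda|\big).
$$

So $\sup_\Omega|\Phi-\Phi_t|=O(e^{-c't})$ for some $c'>0$. By Cauchy's estimates, uniformly on a smaller ball,

$$
\sum_{|\lambda|\le t}\pi(-i\partial)\big(\hat\nu_{\lambda,t}e^{\psi_\lambda}\big)=O(e^{-c't}). \tag{4}
$$

There are at most $(\log t)^C$ terms. Each is $e^{\psi_\lambda}$ times a trigonometric polynomial of degree $O(\log t)$.

Choose $w\in\mathbb Z^m$ such that the integers $w\cdot v$, for $v\in\mathcal V$, are distinct and nonzero. Substitute $\xi=\xi_0+\tau w$ and $u=e^{i\tau}$. The left side of (4) then has the form in Lemma A.3, with

$$
P_\lambda(u)=\sum_v\lambda_ve^{iv\cdot\xi_0}u^{w\cdot v},\qquad K=(\log t)^C,\qquad Q=t .
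$$

By Lemma A.2(a), $\lambda^0$ is isolated among the values of $\Lambda$ in the family. So the separation $\delta$ can be chosen independently of $t$. On any fixed small disc $U$ about $1$, the minimum modulus of the $\lambda^0$ term is therefore at most

$$
\exp\big((\log t)^{C''}\big)\cdot O(e^{-c't})\longrightarrow0 .
$$

As $t\to\infty$, this term converges uniformly on $U$ to the left side of (3) for $\lambda^0$. The limit thus has a zero in every such disc, and so vanishes at $\xi_0$. The admissible $\xi_0$ are dense in $\mathbb R^m$, which proves (3).

**Step (2): removing the Poisson noise.** Let $\pi_\lambda$ be the product of those factors $\ell(s)=\ell_0+w\cdot s$ of $\pi$ for which $w\cdot v=0$ whenever $\lambda_v>0$. We claim that

$$
\pi_\lambda(r)\,\nu_\lambda(r)=0\quad\text{for all }\lambda,r. \tag{5}
$$

The operator $\pi_\lambda(-i\partial)$ commutes with multiplication by $e^{\psi_\lambda}$. Every operator $\ell(-i\partial)$ maps $\mathcal Fe^{\psi_\lambda}$ into itself. By (3), it suffices to show that $\ell(-i\partial)$ is injective on this space for each remaining factor $\ell$.

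Suppose that $\ell(-i\partial)(fe^{\psi_\lambda})=0$ with $0\ne f\in\mathcal F$. For a remaining factor, $w\cdot\partial\psi_\lambda$ is a nonzero trigonometric polynomial. Choose a real $\xi$ at which neither it nor $f$ vanishes. Solving the differential equation along $w$ gives

$$
f(\xi+\tau w)=f(\xi)\exp\big(\psi_\lambda(\xi)-i\ell_0\tau-\psi_\lambda(\xi+\tau w)\big),\qquad\tau\in\mathbb C .
$$

The left side is thus a zero-free entire function of finite order. By Hadamard's factorization theorem, $\psi_\lambda(\xi+\tau w)$ is a polynomial in $\tau$. But it is nonconstant and bounded for real $\tau$. This contradiction proves (5).

**Step (3): separating sinks with equal labels.** In each network, list the sinks by label, following one fixed order of $\mathcal V$. Put

$$
Y_\alpha=\big((L_j)_{j\in J},\,R\big),
$$

and write $(\Lambda,R)=F_\alpha(Y_\alpha)$. The *profile* of a network is its number of sinks with each label. The map $F_\alpha$ depends only on the profile.

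We regard $\mathbb R^J\times\mathbb Q^m$ as a vector space over $\mathbb Q$. Affine subspaces and dimensions refer to this structure. Let $q_\alpha$ be the dimension of the affine hull of $\operatorname{supp}Y_\alpha$, which is finite, and let $q=\max q_\alpha$. Fix the profile of a network attaining $q$. Let $I$ be the set of $\alpha$ with this profile and $q_\alpha=q$. Let $\Sigma$ be the group of label-preserving permutations of the $L$-coordinates for this profile.

*Claim.* There is a $\Sigma$-invariant finite union $Z$ of affine subspaces of dimension less than $q$ with the following property. If $\alpha\in I$, $y\in\operatorname{supp}Y_\alpha\setminus Z$, $y'\in\operatorname{supp}Y_{\alpha'}$ and $F_\alpha(y)=F_{\alpha'}(y')$, then $\alpha'\in I$ and $y'\in\Sigma y$.

To prove this, write $y=(L,r)$ and $y'=(L',r)$. For each label $v$,

$$
\sum_{j\in J:\ v_j=v}e^{L_j}-\sum_{j\in J':\ v'_j=v}e^{L'_j}=0 .
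$$

Partition each such sum into minimal vanishing subsums, called blocks. Every block contains both an unprimed and a primed term. All terms lie in the group generated by $-1$ and the numbers $e^{b_j},e^{\theta_{jk}}$ of the family. Divide a block by one of its terms and apply the unit equation theorem. It follows that any two exponents in one block differ by an element of a fixed finite set $\Delta$. There are three cases.

(a) *Some block has two unprimed terms $j,l$.* Then $L_j-L_l\in\Delta$. These sinks have the same label, so by (R2) their incoming weights differ. Hence $L_j-L_l$ is nonconstant on $\operatorname{supp}Y_\alpha$. So $y$ lies in one of finitely many affine subspaces of dimension less than $q$.

(b) *Some block has two primed terms.* In the same way, $y'$ lies in one of finitely many affine subspaces of dimension less than $q_{\alpha'}\le q$. Each $L_j$ equals some $L'_l$ plus an element of $\Delta$, so $y$ is the image of $y'$ under one of finitely many affine maps. Again $y$ lies in one of finitely many affine subspaces of dimension less than $q$.

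(c) *Every block has exactly one term of each kind.* Then the profiles agree and $y'\in\Sigma y$.

Take the subspaces containing $y$ in (a) and (b). Add the affine hull of $\operatorname{supp}Y_{\alpha'}$ for each $\alpha'\notin I$ with the chosen profile. The union of all their $\Sigma$-images is a set $Z$ as claimed.

**Step (4): the induction.** Define

$$
\tilde\mu=\sum_{\alpha\in I}c_\alpha\sum_{\sigma\in\Sigma}\operatorname{Law}(\sigma Y_\alpha).
$$

Let $y\notin Z$ lie in the support of some $\sigma Y_\alpha$ with $\alpha\in I$, and let $(\lambda,r)=F_\alpha(y)$. By the claim,

$$
\nu_\lambda(r)=\sum_{\alpha'\in I}c_{\alpha'}\mathbb P(Y_{\alpha'}\in\Sigma y)=\frac{\tilde\mu(y)}{|\{\sigma\in\Sigma:\sigma y=y\}|}.
$$

The set $\{v:\lambda_v>0\}$ is fixed by the profile, so $\pi_\lambda$ is the same polynomial $\pi_0$ for all such $y$. By (5), $\pi_0(r)\tilde\mu(y)=0$ for every $y=(L,r)\notin Z$.

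Each factor $\ell$ of $\pi_0$ satisfies $\ell(R)=\ell(S)$ in every network of $I$. Hence it does not vanish identically on the support of any $\sigma Y_\alpha$.

The variable $\sigma Y_\alpha$ is the read-out of a network $N_{\alpha,\sigma}$ obtained by deleting the sinks of $N_\alpha$. The new label of a node consists of its weights into the deleted sinks and its old label. Identify the group generated by the new offsets and labels with $\mathbb Z^{m'}$, and intersect $Z$ with its rational span.

No subspace of $Z$ contains the support of any $\sigma Y_\alpha$, because these supports have affine dimension $q$. So for each subspace there is a rational affine function that vanishes on it, but not identically on any of these supports. Here we use that a vector space over $\mathbb Q$ is not a finite union of proper subspaces. Multiply $\pi_0$ by these functions. The product $\pi'$ satisfies the hypothesis of the theorem, and

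$$
\pi'\tilde\mu=0. \tag{6}
$$

It remains to check the hypotheses on the networks $N_{\alpha,\sigma}$. A sink of $N_{\alpha,\sigma}$ has a child among the deleted sinks, which gives (R1). Two nodes violating (R2) in $N_{\alpha,\sigma}$ would violate it in $N_\alpha$.

Moreover, $N_{\alpha,\sigma}$ determines $N_\alpha$ up to isomorphism: attach one sink for each $L$-coordinate, with that log-rate and the label prescribed by the profile. So networks with different $\alpha$ are not isomorphic. After collecting isomorphic terms in $\tilde\mu$, every coefficient is a positive multiple of one $c_\alpha$, and is nonzero.

The largest number of nodes has decreased, so (6) contradicts the induction hypothesis. ∎

## Appendix B. Proof for Theorem 2.3

Let $A=(j_1,\dots,j_r)$ and $A'=(j'_1,\dots,j'_r)$ be lists of nodes in two non-resonant models such that $X_A$ and $X'_{A'}$ have the same law. We show that some bijection $\mathrm{An}(A)\to\mathrm{An}(A')$ preserves intercepts and weights and sends each $j_l$ to $j'_l$.

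We use strong induction on $|\mathrm{An}(A)|+|\mathrm{An}(A')|$. Empty lists are trivial. Two nodes coincide exactly when their values agree almost surely, so repetitions occur in the same positions and can be deleted.

**Step (1).** Suppose that $j_1$ is a sink of $\mathrm{An}(A)$ and $j'_1$ is a sink of $\mathrm{An}(A')$. By Proposition 2.1, the vector $(L_{j_1},X_{j_2},\dots,X_{j_r})$ has the same law as its primed counterpart.

The support of $L_{j_1}$ is $b+M$, where $b=b_{j_1}$ and $M$ is the set of nonnegative integer combinations of the incoming weights. By non-resonance, each element of $M$ has exactly one such representation. The support determines $M$, since

$$
M=\{u\in\mathbb R:u+(b+M)\subset b+M\}.
$$

It then determines $b$, because $M\cap(-M)=\{0\}$. The weights are the nonzero elements of $M$ that are not sums of two nonzero elements.

Hence the parents of $j_1$ and $j'_1$ are matched by their weights, and their values are the same function of the log-rate. The list $(\mathrm{Pa}(j_1),j_2,\dots,j_r)$ and its counterpart therefore have equal laws. Their ancestral sets are $\mathrm{An}(A)\setminus\{j_1\}$ and $\mathrm{An}(A')\setminus\{j'_1\}$. The induction hypothesis gives a bijection between these sets, which we extend by $j_1\mapsto j'_1$.

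**Step (2).** In general, Step (1) applies to each pair of one-element lists $(j_l),(j'_l)$. So $|\mathrm{An}(j_l)|=|\mathrm{An}(j'_l)|$ for all $l$. Choose $l$ to maximize this number. Then neither $j_l$ nor $j'_l$ is a proper ancestor of another node in its list. After reordering, Step (1) applies to the full lists. ∎

## Appendix C. Proofs for Theorems 3.3 and 3.4

For a fixed graph, the probability of each full configuration is continuous in the parameters. By Scheffé's lemma, the joint law and all its marginals are continuous in total variation. Below, $\|\cdot\|_\infty$ is the supremum norm on probability mass functions.

### C.1 Proof for Theorem 3.3

Let $\mathcal M$ be the set of isomorphism classes of models with two observed nodes that satisfy the assumptions. It contains every pair model of the true model.

The *shape* of a member of $\mathcal M$ is its graph, together with the two observed nodes and the numbering of the parents of each node. There are finitely many shapes, since each has at most $2(1+d+\dots+d^h)$ nodes. Addresses name the nodes of a shape unambiguously, and the permitted parameters of each shape form a compact set. Thus $\mathcal M$ is a finite disjoint union of compact sets.

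The weights entering each node are distinct, so there are no twins. By Theorem 2.2 in case (i), and Theorem 2.3 in case (ii), the continuous map from $\mathcal M$ to observed laws is injective. Its inverse is therefore uniformly continuous. So there is $\eta>0$ such that two members whose laws are within $3\eta$ in $\|\cdot\|_\infty$ have the same shape, and parameters within $\epsilon$.

By compactness, choose a finite $\mathcal N\subset\mathcal M$ whose laws are $\eta$-dense. Choose $m$ such that every member of $\mathcal M$ gives mass at most $\eta$ to the complement of $\{0,\dots,m\}^2$.

By Hoeffding's inequality, all empirical probabilities in Step 1 of PAM are accurate to within $\eta$, except with probability at most

$$
p^2(m+1)^2e^{-2n\eta^2}.
$$

This is at most $\delta$ for a suitable $C$. When they are accurate, each minimum in Step 2 is at most $2\eta$. Each selected law is then within $3\eta$ of the true pair law, both inside and outside the box.

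Hence every selected model has the correct shape and $\epsilon$-accurate parameters. Any two addresses occur together in some pair model, so Steps 3 and 4 recover the graph. ∎

### C.2 Proof for Theorem 3.4

**Consistency.** We use an exhaustion by compact sets, as in [22]. For a fixed graph and sign pattern, the parameters without twins form an open set. Hence the reduced excitatory models are a countable union of compact sets $\mathcal K_1,\mathcal K_2,\dots$, each with a single graph.

Let $\widehat P$ be the empirical law. Select the first $l\le n$ such that some model in $\mathcal K_l$ has observed law within $n^{-1/4}$ of $\widehat P$ in $\|\cdot\|_\infty$. Return a closest model in $\mathcal K_l$. If there is no such $l$, return any model.

Enumerating the cells and applying the Dvoretzky–Kiefer–Wolfowitz inequality gives

$$
\mathbb P(\|\widehat P-P\|_\infty>t)\le2e^{-nt^2/2}.
$$

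A compact set of laws that does not contain $P$ has positive distance from it. So, almost surely, we eventually select the first $\mathcal K_l$ containing a model with law $P$. By Theorem 2.2, all such models are relabelings of the true one. Compactness gives convergence to this finite set.

**Rate.** The fitted law is within $2\|\widehat P-P\|_\infty=O_P(n^{-1/2})$ of $P$. It therefore suffices to show that the observed cell probabilities are continuously differentiable, and that their gradients span the parameter space at a positive non-resonant point.

Consider the model on $\mathrm{An}(A)$, whose set of sinks $J$ lies in $A$. For a full configuration $x$,

$$
|\nabla\log P(x)|\le Ce^{CT}(1+\|x_J\|_1).
$$

By Lemma A.2(b), the series $\sum_xz^{\|x_J\|_1}|\nabla P(x)|$ converges locally uniformly in the parameters for each $0<z<1$. This gives continuous differentiability and justifies the termwise differentiation below.

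Let a dot denote the derivative in a fixed direction. Suppose that all cell probabilities of $X_A$ have derivative zero. Take a sink $j$ of $\mathrm{An}(A)$, and write $\lambda(w)$ for its rate when $X_{\mathrm{Pa}(j)}=w$. Put $P_{w,x}=\mathbb P(X_{\mathrm{Pa}(j)}=w,\,X_{A\setminus j}=x)$. Differentiating $\mathbb E[(1-s)^{X_j};X_{A\setminus j}=x]$ gives

$$
\sum_w\big(\dot P_{w,x}-s\dot\lambda(w)P_{w,x}\big)e^{-s\lambda(w)}=0
$$

for $0<s<1$, and hence for all $s>0$ by analyticity.

The $\lambda(w)$ are distinct, and only finitely many lie in any bounded set. Letting $s\to\infty$ shows, in increasing order of $\lambda(w)$, that every bracket vanishes identically. So $\dot\lambda(w)=0$ for all $w$, which means that the direction has no component on the parameters of $j$. Also $\dot P_{w,x}=0$, so we may repeat the argument with $(A\setminus j)\cup\mathrm{Pa}(j)$, whose ancestral set is $\mathrm{An}(A)\setminus j$. Starting from $A=O$, we conclude that the direction is zero. ∎

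## Appendix D. Proofs for Lemmas

### D.1 Proof for Lemma A.2

The empty network is trivial. Otherwise let $a=\min_je^{b_j}$. Since all weights are positive, a node with a parent of value at least $t$ has rate at least $ae^{\beta t}$.

(a) The vector $\Lambda$ is a function of the values of the parents of the sinks. If $|\Lambda|\le t$, each of these values is at most $\beta^{-1}\log(t/a)$.

(b) Fix $j\notin J$ and a path $j=j_0\to\dots\to j_r$ ending in a sink. Suppose that $X_j=t$. If $X_{j_l}\ge t$ for all $l<r$, then $|\Lambda|\ge ae^{\beta t}$. Otherwise $X_{j_l}\ge t>X_{j_{l+1}}$ for some $l$. Markov's inequality gives $\mathbb P(\mathrm{Poisson}(\lambda)<t)\le2^te^{-\lambda/2}$. Therefore

$$
\mathbb E[e^{-\epsilon|\Lambda|};X_j=t]\le\exp(-\epsilon ae^{\beta t})+r\,2^t\exp(-ae^{\beta t}/2).
$$

Take $0<c<a\min(\epsilon,1/2)$, multiply by $\exp(ce^{\beta t})$, and sum over $t$ and $j$. ∎

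### D.2 Proof for Lemma A.3

Throughout, $C$ denotes constants depending only on $e_0,\delta,\epsilon$. We may assume that every $g_l$ is nonzero and that $N\ge1$. Put $D=u\,\frac{d}{du}$. For a nonzero rational function $r$,

$$
\frac{Dr}{r}=\sum_\zeta\pm\frac{u}{u-\zeta}, \tag{7}
$$

where $\zeta$ runs over its zeros and poles in $\mathbb C$, with multiplicity.

**Elimination.** Set $\phi_l=\phi_l^{(0)}=g_le^{P_l}$. For $k=1,\dots,N$, define

$$
T_kf=Df-\frac{D\phi_k^{(k-1)}}{\phi_k^{(k-1)}}f,\qquad \phi_l^{(k)}=T_k\phi_l^{(k-1)}\quad(l=0\text{ or }l>k).
$$

Inductively, $\phi_l^{(k)}=r_{l,k}e^{P_l}$ with $r_{l,k}$ a nonzero rational function. Indeed,

$$
\frac{\phi_l^{(k)}}{\phi_l^{(k-1)}}=D(P_l-P_k)+\frac{Dr_{l,k-1}}{r_{l,k-1}}-\frac{Dr_{k,k-1}}{r_{k,k-1}} . \tag{8}
$$

The first term is unbounded near $0$ or $\infty$, while the other two are bounded near both points. So the ratio is not identically zero.

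The monic operator $T_k\cdots T_1$ annihilates $\phi_1,\dots,\phi_k$. These functions are linearly independent, since each $\phi_l^{(l-1)}\ne0$. Writing $W$ for the Wronskian with respect to $D$, we conclude that

$$
\phi_l^{(k)}=\frac{W(\phi_1,\dots,\phi_k,\phi_l)}{W(\phi_1,\dots,\phi_k)},\qquad T_N\cdots T_1F=\phi_0^{(N)} .
$$

Each Wronskian is an exponential times a Laurent polynomial with exponents in $[-CK^2,CK^2]$. So each $r_{l,k}$ has at most $CK^2$ zeros and poles. Let $Z$ be the multiset of zeros and poles of all the $r_{0,k}$ and $r_{k,k-1}$. Then $|Z|\le M$, where $M=CK^3\ge1$.

**Upper bound.** Put $\eta=\epsilon/(4M)$. Some $u_0\in[1-\epsilon/2,1+\epsilon/2]$ has distance at least $\eta$ from $Z$. The disc of radius $\eta/2$ about $u_0$ lies in $U$. On this disc, (7) gives

$$
\big|D\phi_k^{(k-1)}/\phi_k^{(k-1)}\big|\le(KQ)^C.
$$

Apply Cauchy's estimate $N$ times, shrinking the radius by $\eta/(2N)$ each time. This yields

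$$
|\phi_0^{(N)}(u_0)|\le(KQ)^{CK}\max_U|F| . \tag{9}
$$

**Lower bound.** Fix $k$, and let $\rho_k=\phi_0^{(k)}/\phi_0^{(k-1)}=r_{0,k}/r_{0,k-1}$. For some integer $a\ne0$, the coefficient of $u^a$ in $P_0-P_k$ has modulus at least $\delta$. Put $t_1=\max(1,9M^2/\delta)$. Let $t=t_1$ if $a>0$, and $t=1/(2t_1)$ if $a<0$.

Choose $s\in[t,2t]$ at distance at least $t/(4M)$ from $|\zeta|$ for every $\zeta\in Z$. On the circle $|u|=s$, the last two terms of (8) with $l=0$ have total modulus at most $8M^2$, by (7). By Cauchy's inequality, $|D(P_0-P_k)|$ is at least $\delta s^a\ge9M^2$ at some point $u_1$ of this circle. Hence $|\rho_k(u_1)|\ge1$.

Both $u_0$ and $u_1$ have distance at least $K^{-C}$ from $Z$, and $|u_0-u_1|\le K^C$. So, after enlarging $C$,

$$
K^{-C}\le\frac{|u_0-\zeta|}{|u_1-\zeta|}\le K^C\qquad\text{for all }\zeta\in Z .
$$

The rational function $\rho_k$ has at most $CK^2$ zeros and poles, all in $Z$. Factoring it gives $|\rho_k(u_0)|\ge K^{-CK^2}$. Together with (9),

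$$
|\phi_0(u_0)|=\frac{|\phi_0^{(N)}(u_0)|}{\prod_{k=1}^N|\rho_k(u_0)|}\le(KQ)^{CK^3}\max_U|F| .
$$

Since $u_0\in U$, the lemma follows. ∎
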